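\documentclass[times,onecolumn,final,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\pp}{\mathbf{p}}
\newcommand{\err}{\mathrm{err}}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{frontmatter}

\title{Selecting a voting rule for an ensemble of private classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For an ensemble of $K$ binary classifiers that are each $(\epsilon,\Delta)$-differentially private, we find an $(m\epsilon,\delta)$-private voting rule with the least possible worst-case deviation from the majority vote, for all values of the parameters. It flips the majority vote with a probability that we compute exactly. Minimizing error rate calls for a different rule. For pure privacy, integer $m$, and $\epsilon \leq 1$, we give an explicit rule that is within a factor $O(e^{m\epsilon})$ of optimal for all voter error rates at once, which is not true of subsampling or randomized response. For all privacy parameters, we find the limit of the optimal error rate as $K$ grows.
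\end{abstract}

\end{frontmatter}

\section{Introduction}
Voting is a standard way to make predictions under differential privacy \citep{dwork06}, for example in teacher ensembles \citep{papernot17} and private prediction \citep{dwork18}. In those methods, the voters are not private, and all privacy comes from noise added to the vote. If the voters are already private, then less noise should suffice. For the privacy cost of releasing every vote, refer to \citet{kairouz15}. For selecting one output from among private algorithms, refer to \citet{liu19}, who also exploit the fact that a private algorithm's output probabilities change little between neighboring datasets.

This paper addresses the private majority ensembling problem of \citet{jiang24}: given one vote from each of $K$ $(\epsilon,\Delta)$-private classifiers, approximate their majority as well as possible while remaining $(m\epsilon,\delta)$-private. They ask whether the usual methods, voting over a random subset and randomized response \citep{warner65}, are optimal. They reduce the search for a rule to a linear program, which they solve numerically for given parameters and a given prior over voters. For identically distributed voters and pure privacy, they prove that a subset of $2m-1$ voters may vote, where basic composition allows only $m$. To our knowledge, theirs are the strongest previous results for the problem. Here, the voters need not be identically distributed, the rules are explicit, and they come with lower bounds that apply to every rule. Randomized response turns out to be exactly optimal in the worst case, and both of the usual methods can miss the optimal error rate by an unbounded factor.

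The method resembles that of \citet{bax21}, who studies how many randomly selected classifiers should vote, with no privacy constraint. That paper writes the error rate as a weighted sum of hypergeometric basis curves, one for each number of classifiers in error. It finds the effect of adding voters by noting that only the slimmest majorities can change. We apply two similar steps to a pair of neighboring datasets. Privacy loss becomes a weighted sum over vote counts, the slimmest majorities identify the voters that leak the most, and a hypergeometric curve gives a rule with nearly optimal error rate.

Section~\ref{sec_majority} computes the exact privacy of the plain majority vote. Section~\ref{sec_basis} sets up the basis and gives a simple condition for a rule to be private. Section~\ref{sec_worst} solves the worst-case problem. Section~\ref{sec_rule} turns to error rates, giving a closed-form rule that is at least as accurate as subsampling at every vote count. Section~\ref{sec_bounds} proves matching bounds on error rates and describes what remains open.

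\section{How private is a majority vote?} \label{sec_majority}
Let $K = 2h-1$, so that $h$ votes are the slimmest majority. Fix $\epsilon > 0$, a real $m \in [1,K]$, and $\Delta, \delta \in [0,1)$. Let
\[
\lambda = e^{m\epsilon} \quad \text{and} \quad a = \frac{e^{\epsilon}}{1+e^{\epsilon}}.
\]
Given a dataset, the classifiers vote independently, and classifier $j$ votes one with probability $p_j$ and zero otherwise. Let $\pp = (p_1,\ldots,p_K)$, and let $\pp'$ be the probabilities for a neighboring dataset. Call $x, x' \in [0,1]$ \emph{$(\epsilon,\Delta)$-close} if
\[
x \leq e^{\epsilon}x' + \Delta \quad \text{and} \quad 1-x \leq e^{\epsilon}(1-x') + \Delta,
\]
and the same holds with $x$ and $x'$ exchanged. Privacy of the voters means that each $p_j$ is $(\epsilon,\Delta)$-close to $p'_j$. Call such a pair $(\pp,\pp')$ \emph{feasible}. The feasible pairs form a compact convex set.

A \emph{rule} maps the $K$ votes to a probability of returning one. Let $F(\pp)$ be its overall probability of returning one, and let $M(\pp)$ be that probability for the majority vote. Call a rule \emph{private} if $F(\pp)$ and $F(\pp')$ are $(m\epsilon,\delta)$-close for every feasible pair. \emph{Pure privacy} is the case $\Delta = \delta = 0$.

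Call a rule \emph{balanced} if flipping all votes exchanges its probabilities of returning zero and one. Then $1 - F(\pp) = F(\mathbf{1}-\pp)$, so a balanced rule is private if and only if
\begin{equation}
F(\pp) - \lambda F(\pp') \leq \delta \label{eq_private}
\end{equation}
for every feasible pair.

Suppose a rule is nondecreasing in each vote. Then exchanging $p_j$ and $p'_j$ to make $p_j \geq p'_j$ does not decrease the left side of Inequality~\ref{eq_private}. The left side is also affine in each pair $(p_j,p'_j)$. So it has a maximum at which every $(p_j,p'_j)$ is one of the corners
\begin{equation}
(0,0), \quad (1,1), \quad (\Delta,0), \quad (1,1-\Delta), \quad \left(\frac{e^{\epsilon}+\Delta}{1+e^{\epsilon}}, \frac{1-\Delta}{1+e^{\epsilon}}\right). \label{eq_corners}
\end{equation}
(\citet{jiang24} use such a reduction to corners to form their linear program.) If $\Delta = 0$, then each voter is fixed at zero, fixed at one, or \emph{free}, with $(p_j,p'_j) = (a,1-a)$.

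Define
\begin{equation}
\delta_* = \max_{(\pp,\pp') \text{ feasible}} \left[ M(\pp) - \lambda M(\pp') \right]. \label{eq_dstar}
\end{equation}
Fixing all voters at zero shows that $\delta_* \geq 0$. The majority vote is private if and only if $\delta \geq \delta_*$. In general, $\delta_*$ is the largest of $\binom{K+4}{4}$ explicit numbers, one for each way to divide the voters among the corners. For $\Delta = 0$, we can say which is largest:

\begin{theorem} \label{thm_majority}
Let $\Delta = 0$ and $n = K + 1 - \lceil m \rceil$. Then
\[
\delta_* = \sum_{j=h}^{n} \binom{n}{j} \frac{e^{j\epsilon} - e^{(m+n-j)\epsilon}}{(1+e^{\epsilon})^n}.
\]
In particular, $\delta_* = 0$ if and only if $m \geq h$.
\end{theorem}

\begin{proof}
Suppose $k$ voters are free, and a majority for one needs $t \leq h$ of their votes. Then $M(\pp) - \lambda M(\pp')$ is
\[
H(t,k) = \Pr\{\mathrm{Bin}(k,a) \geq t\} - \lambda \Pr\{\mathrm{Bin}(k,1-a) \geq t\}.
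\]
This is negative if $t \leq 0$, so let $t \geq 1$. Adding the $k$th free voter changes the outcome only if it supplies the $t$th vote for one. So
\[
H(t,k) - H(t,k-1) = \binom{k-1}{t-1} (1-a)^t a^{k-t} \left[ e^{(2t-k)\epsilon} - \lambda \right].
\]
This is zero for $k < t$, and otherwise it has the sign of $2t-k-m$. If $t < \lceil m \rceil$, then $H(t,k) \leq 0$ for all $k$. If $t \geq \lceil m \rceil$, then $H(t,k)$ is largest at $k_t = 2t - \lceil m \rceil$.

With $k_t$ free voters, an outcome with $j$ ones has likelihood ratio $e^{(2j-k_t)\epsilon}$. That is at least $\lambda$ for $j \geq t$ and less than $\lambda$ for $j < t$. So $H(t,k_t)$ is the maximum, over all events defined by $k_t$ free votes, of the event's probability under $\pp$ minus $\lambda$ times its probability under $\pp'$. An event may ignore votes, so this maximum is nondecreasing in $k_t$, and $t = h$ is best. Then $k_t = n \leq K$, which is achieved by fixing the other $K-n$ voters at zero. (If $h < \lceil m \rceil$, then the sum is empty and $\delta_* = 0$.) The sum has a positive term if and only if $m < h$.
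\end{proof}

The sum is also the exact cost of releasing $n$ votes in full \citep{kairouz15}. So, at privacy level $m\epsilon$, revealing only the majority saves the cost of just $\lceil m \rceil - 1$ votes.

\section{A basis to analyze private voting} \label{sec_basis}
\citet{jiang24} measure a rule by $|F(\pp) - M(\pp)|$. We consider two versions of this measure. The \emph{deviation} of a rule is the maximum of $|F(\pp) - M(\pp)|$ over $\pp \in [0,1]^K$. Its \emph{error rate}, for $0 < p \leq \frac{1}{2}$, is
\[
\err(p) = \tfrac{1}{2}\left[ F(p) + 1 - F(1-p) \right],
\]
where a scalar argument means that all $p_j$ have that value. This is the probability of returning the wrong label if both labels are equally likely and each voter errs with probability $p$. The rule must still be private for all feasible pairs.

Averaging a rule over permutations of the voters, and over exchanging the names of the two labels, preserves privacy, because the constraints are linear and have those symmetries. It also preserves error rate and does not increase deviation. So, for lower bounds, we need only consider balanced rules that return one with a probability $g(i)$ that depends only on the number $i$ of votes for one. Balance means $g(K-i) = 1 - g(i)$, and it gives $\err(p) = F(p)$.

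Let $w_i(\pp)$ be the probability of exactly $i$ votes for one. Then
\[
F(\pp) = \sum_{i=0}^{K} w_i(\pp) g(i).
\]
For example, a majority vote over an odd number $v$ of voters, drawn without replacement, has the basis values of \citet{bax21}:
\[
g(i) = r(K,i,v) = \sum_{j > v/2} \binom{i}{j}\binom{K-i}{v-j} \Big/ \binom{K}{v}.
\]
For balanced $g$ and $p \leq \frac{1}{2}$,
\begin{equation}
F(p) - M(p) = \sum_{i<h} g(i) \left[ w_i(p) - w_{K-i}(p) \right] \geq 0. \label{eq_np}
\end{equation}
So the balanced rules that minimize $\err(p)$ also minimize $|F(p) - M(p)|$.

Let $\nabla g(i) = g(i) - g(i-1)$, with $\nabla g(0) = 0$. If $X_j$ is vote $j$ and $I = \sum_j X_j$, then $p_j \, \partial F/\partial p_j = E[X_j \nabla g(I)]$. Summing over $j$ gives the effect of scaling all the probabilities by $\tau \in (0,1]$:
\begin{equation}
\tau \frac{d}{d\tau} F(\tau\pp) = \sum_{i=0}^{K} w_i(\tau\pp) \, i \, \nabla g(i). \label{eq_scale}
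\end{equation}
This lets us check privacy one count at a time. Call $g$ \emph{gradual} if it is balanced and nondecreasing and, for all $i$,
\begin{equation}
i \, \nabla g(i) \leq m \, g(i). \label{eq_gradual}
\end{equation}

\begin{theorem} \label{thm_gradual}
A gradual rule is private if $\delta \geq K \Delta \max_i \nabla g(i)$. In particular, under pure privacy it is private for every $\epsilon$.
\end{theorem}

\begin{proof}
Given a feasible pair, let $q_j = \max(p_j - \Delta, 0)$. Then $p'_j \geq e^{-\epsilon} q_j$. By Equation~\ref{eq_scale} and Inequality~\ref{eq_gradual}, $F(\tau\mathbf{q})/\tau^m$ is nonincreasing in $\tau$. Since $F$ is nondecreasing in each coordinate,
\[
F(\mathbf{q}) \leq \lambda F(e^{-\epsilon}\mathbf{q}) \leq \lambda F(\pp').
\]
Each partial derivative of $F$ is at most $\max_i \nabla g(i)$, so $F(\pp) \leq F(\mathbf{q}) + K\Delta \max_i \nabla g(i)$. Together, these give Inequality~\ref{eq_private}.
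\end{proof}

There is a shortcut for the counts above $h$. Suppose $g$ is balanced, and for all $j < h$ it meets Inequality~\ref{eq_gradual} and has $g(j) \leq j/K$. For $i > h$, let $j = K+1-i < h$. Then
\begin{equation}
i \, \nabla g(i) = i \, \nabla g(j) \leq \frac{i \, m \, g(j)}{j} \leq m \frac{i}{K} \leq m \left[1 - g(j-1)\right] = m \, g(i). \label{eq_upper}
\end{equation}

\section{Optimal rules for the worst case} \label{sec_worst}
A rule may add different amounts of noise at different vote counts. The following theorem shows that this freedom never reduces the deviation.

\begin{theorem} \label{thm_minimax}
For all $K$, $m$, $\epsilon$, $\Delta$, and $\delta$, the minimum deviation over private rules is
\[
\eta_* = \frac{\max(\delta_* - \delta, 0)}{\lambda - 1 + 2\delta_*}.
\]
It is achieved by flipping the majority vote with probability $\eta_*$.
\end{theorem}

\begin{proof}
Flipping with probability $\eta \leq \frac{1}{2}$ gives $F = \eta + (1-2\eta)M$, which has deviation $\eta$. For this rule, the maximum of $F(\pp) - \lambda F(\pp')$ is $\delta_* - \eta(\lambda - 1 + 2\delta_*)$. So $\eta = \eta_*$ gives a private rule.

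For the lower bound, we may assume $\delta_* > 0$. Take a pair that achieves the maximum in Equation~\ref{eq_dstar}, with $p_j \geq p'_j$ for all $j$. Let $w_i = w_i(\pp)$, $w'_i = w_i(\pp')$, and $c_i = w_i - \lambda w'_i$. We will show that
\begin{equation}
c_i \geq 0 \text{ for } i \geq h, \quad \text{and} \quad c_i \leq 0 \text{ for } i < h. \label{eq_signs}
\end{equation}

Start with the two slimmest majorities. By convexity, $(\tau\pp,\tau\pp')$ is feasible for $\tau \in [0,1]$. So $M(\tau\pp) - \lambda M(\tau\pp')$ has a nonnegative derivative at $\tau = 1$. By Equation~\ref{eq_scale}, that derivative is $h c_h$. Likewise, $(\mathbf{1} - \tau(\mathbf{1}-\pp), \mathbf{1} - \tau(\mathbf{1}-\pp'))$ is feasible. Since $M(\mathbf{1} - \tau(\mathbf{1}-\pp)) = 1 - M(\tau(\mathbf{1}-\pp))$, the derivative along this path is $-h c_{h-1}$. So $c_h \geq 0 \geq c_{h-1}$.

To reach the other counts, use the standard likelihood ratio ordering \citep{shaked07}:
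\begin{equation}
w_i w'_k \geq w_k w'_i \quad \text{for } i > k. \label{eq_lr}
\end{equation}
To verify it, suppose all probabilities are in $(0,1)$ and only voter $j$ differs between $\pp$ and $\pp'$. Let $u_i$ be the probability of $i$ ones among the other voters. Then
\[
w_{i+1} w'_i - w_i w'_{i+1} = (p_j - p'_j)(u_i^2 - u_{i-1}u_{i+1}),
\]
which is nonnegative by Newton's inequalities. So $w_i/w'_i$ is nondecreasing. Changing one voter at a time, then taking limits, gives the general case.

Each of $w$ and $w'$ is positive on an interval of counts and zero elsewhere. Since $\delta_* > 0$, we have $M(\pp) > 0$ and $M(\pp') < 1$. Let $i > h$. If $w'_i = 0$, then $c_i \geq 0$. Otherwise, $M(\pp') < 1$ implies $w'_h > 0$, and Inequality~\ref{eq_lr} gives $w_i \geq (w_h/w'_h) w'_i \geq \lambda w'_i$. Now let $i < h-1$. If $w_i = 0$, then $c_i \leq 0$. Otherwise, $M(\pp) > 0$ implies $w_{h-1} > 0$, and Inequality~\ref{eq_lr} gives $w'_i \geq (w'_{h-1}/w_{h-1}) w_i \geq w_i/\lambda$. This proves Expression~\ref{eq_signs}.

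Let $g$ be private, with deviation $\eta$. Considering deterministic voters shows that $g(i) \geq 1-\eta$ for $i \geq h$ and $g(i) \leq \eta$ for $i < h$. The $c_i$ sum to $\delta_*$ over $i \geq h$, and they sum to $1-\lambda$ over all $i$. So
\[
\delta \geq \sum_i c_i g(i) \geq (1-\eta)\delta_* + \eta(1 - \lambda - \delta_*).
\]
Solving for $\eta$ gives $\eta \geq \eta_*$.
\end{proof}

For example, take pure privacy, $K = 3$, and $m = 1$. Returning a randomly selected vote has deviation $\frac{1}{3}$. By Theorem~\ref{thm_majority}, $\delta_* = (e^{3\epsilon} - e^{\epsilon})/(1+e^{\epsilon})^3$, so $\eta_*$ approaches $\frac{1}{6}$ as $\epsilon \rightarrow 0$.

\section{Selecting a rule for low error rate} \label{sec_rule}
Randomized response has error rate at least $\eta_*$, however accurate the voters are. To benefit from accurate voters, a rule must add less noise as the majority grows. In this section and Section~\ref{sec_match}, assume pure privacy, and let $m$ be an integer with $m < h$. (For $m \geq h$, the majority vote is private by Theorem~\ref{thm_majority} and optimal by Inequality~\ref{eq_np}.)

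Define a balanced rule by
\begin{equation}
g_*(i) = \frac{h}{2h-m} \binom{i}{m} \Big/ \binom{h}{m} \quad \text{for } i < h. \label{eq_gstar}
\end{equation}
To apply it, form a panel of $h$ votes that includes all the minority votes, and draw $m$ votes from the panel without replacement. If all are minority votes, then return the minority label with probability $h/(2h-m)$. In every other case, return the majority label.

\begin{theorem} \label{thm_rule}
For every $\epsilon$:
\begin{itemize}
\item The rule $g_*$ is private.
\item A majority vote over an odd number $v$ of randomly selected voters is private if and only if $v \leq 2m-1$. For each such $v$, $g_*(i) \leq r(K,i,v)$ for all $i < h$.
\item If the voters err independently, with average error rate $p$, then the probability that $g_*$ errs is at most
\begin{equation}
p^m \prod_{j=1}^{m-1} \frac{2h-j}{h-j} \;\leq\; \frac{(2p)^m}{2} \exp\left( \frac{m^2}{4(h-m)} \right). \label{eq_rate}
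\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Since $g_*(h-1) = (h-m)/(2h-m)$, balance gives $g_*(h) = h/(2h-m)$. So Equation~\ref{eq_gstar} also holds for $i = h$, and $g_*$ is nondecreasing. Since $i\binom{i-1}{m} = (i-m)\binom{i}{m}$, Inequality~\ref{eq_gradual} holds with equality for $i \leq h$. Also, $\binom{j}{m}/j$ is nondecreasing in $j$, so for $1 \leq j < h$,
\[
\frac{g_*(j)}{j} \leq \frac{1}{h-1} \cdot \frac{h-m}{2h-m} \leq \frac{1}{h-1} \cdot \frac{h-1}{2h-1} = \frac{1}{K}.
\]
By Inequality~\ref{eq_upper}, $g_*$ is gradual, and Theorem~\ref{thm_gradual} applies.

For the second point, let $v = 2k-1$ and $g(i) = r(K,i,v)$. Change a randomly selected one of the $i$ votes for one into a zero. The outcome changes only if the subset has the slimmest majority, exactly $k$ ones, and the changed vote is among them. So
\[
i \, \nabla g(i) = k \Pr\{\text{the subset has exactly $k$ ones}\} \leq k \, g(i).
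\]
For $k \leq m$, this makes $g$ gradual, so it is private. For $k > m$, take identical voters with $p' = e^{-\epsilon}p$ and let $p \rightarrow 0$. Then $F(p)/F(p') \rightarrow e^{k\epsilon} > \lambda$, so $g$ is not private. For any gradual $g$, Inequality~\ref{eq_gradual} at $i = h$ gives $g(h-1) \geq (h-m)/(2h-m)$, and for $m \leq i < h$ it gives $g(i-1) \geq (1 - m/i) g(i)$. Both are equalities for $g_*$, which is zero below $m$. So $g(i) \geq g_*(i)$ for $i < h$.

For the third point, by balance we may let zero be the correct label. For $i > h$, Inequality~\ref{eq_gradual} gives $g_*(i) \leq g_*(i-1) \, i/(i-m)$. So the right side of Equation~\ref{eq_gstar} bounds $g_*(i)$ for every $i$. The mean of $\binom{I}{m}$ is the $m$th elementary symmetric polynomial in the $p_j$, which is at most $\binom{K}{m}p^m$ by Maclaurin's inequality. Finally,
\[
\frac{h}{2h-m} \binom{K}{m} \Big/ \binom{h}{m} = \prod_{j=1}^{m-1} \frac{2h-j}{h-j} = 2^{m-1} \prod_{j=1}^{m-1} \left( 1 + \frac{j}{2(h-j)} \right),
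\]
and $1+x \leq e^x$ completes the proof.
\end{proof}

The second point extends the subsampling result of \citet{jiang24} to voters that are not identically distributed. The third shows how much subsampling loses. Let $p = \frac{1}{2}e^{-c/m}$ for any constant $c > 0$, and let $m \rightarrow \infty$ with $m^2/K \rightarrow 0$. By the central limit theorem, a vote over at most $2m-1$ voters has error rate approaching $\frac{1}{2}$. The bound for $g_*$ approaches $\frac{1}{2}e^{-c}$. Subsampling would need on the order of $m^2$ voters to match that.

The rule also applies if $\Delta > 0$. Its largest step is $\nabla g_*(h) = m/(K+1-m)$, so by Theorem~\ref{thm_gradual} it is private for $\delta \geq m\Delta K/(K+1-m)$.

\section{Error Bounds and Optimality} \label{sec_bounds}
\subsection{Matching Bounds} \label{sec_match}
Two things limit a private rule. It cannot be more accurate than the majority vote, and its error rate cannot fall much faster than $p^m$ as $p$ decreases. Combine them by defining
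\[
L(p) = \max_{p \leq q \leq 1/2} \left( \frac{p}{q} \right)^m M(q).
\]

\begin{theorem} \label{thm_lower}
Every private rule has $\err(p) \geq e^{-m\epsilon} L(p)$. If $p = \frac{1}{2}e^{-N\epsilon}$ for an integer $N \geq 0$, then it also has $\err(p) \geq \frac{1}{2}(2p)^m$.
\end{theorem}

\begin{proof}
We may assume the rule is a balanced $g$. If $x' \leq x \leq \frac{1}{2}$ and $x \leq e^{\epsilon}x'$, then $x$ and $x'$ are $(\epsilon,0)$-close, because $(1-x')/(1-x) \leq x/x'$. So $N = \lceil \ln(q/p)/\epsilon \rceil$ feasible steps lead from $p$ to $q$. By privacy and Inequality~\ref{eq_np},
\[
F(p) \geq \lambda^{-N} F(q) \geq \lambda^{-N} M(q) \geq \lambda^{-1} (p/q)^m M(q).
\]
For the second claim, take $q = \frac{1}{2}$ and omit the last inequality.
\end{proof}

For example, let $K = 101$, $m = 5$, $\epsilon = (\ln 2)/7 \approx 0.1$, and $p = \frac{1}{4}$. No private rule has error rate below $0.0156$. By Expression~\ref{eq_rate}, $g_*$ has error rate at most $0.0174$. A vote over nine voters has error rate $0.0489$.

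Next, we show that $L(p)$ can be achieved up to a constant factor, for every $m$. Let
\[
d = h - m \quad \text{and} \quad \chi = \frac{m\sqrt{d}}{h}.
\]

\begin{theorem} \label{thm_ratio}
If $g$ is balanced and $g(i) \leq \theta \binom{i}{m}/\binom{h}{m}$ for all $i < h$, then for all $p \in (0,\frac{1}{2}]$,
\[
\err(p) \leq \left[ 1 + 56 \, \theta \max(1,\chi) \right] L(p).
\]
\end{theorem}

\begin{proof}
Let $b_x(j) = \Pr\{\mathrm{Bin}(K-m,x) = j\}$. Then $w_i(x)\binom{i}{m} = \binom{K}{m} x^m b_x(i-m)$. Let $q = \max(p, d/(h+d))$, so that $p \leq q \leq \frac{1}{2}$ and $q/(1-q) \geq d/h$. Apply the identity with $x = p$ and $i < h$, and then with $x = q$ and $i = h$:
\begin{equation}
\err(p) \leq M(p) + \theta \left( \frac{p}{q} \right)^m w_h(q) \, \frac{\sum_{j<d} b_p(j)}{b_q(d)}. \label{eq_split}
\end{equation}

The last fraction is at most $7\sqrt{d}$. To see why, first suppose $q = p$. For $0 \leq j < d$,
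\[
\frac{b_q(d-j-1)}{b_q(d-j)} = \frac{(d-j)(1-q)}{(h+j)q} \leq 1 - \frac{j}{d}.
\]
So the fraction is at most $\sum_{u \geq 0} e^{-u^2/(2d)} \leq 1 + \sqrt{\pi d/2}$. Otherwise, $(K-m+1)q = d$, so $d$ is a mode of $b_q$, and the variance of $b_q$ is at most $d$. Chebyshev's inequality puts probability at least $\frac{3}{4}$ on at most $5\sqrt{d}$ integers, so $b_q(d) \geq 0.15/\sqrt{d}$. The numerator is at most one.

Now compare $w_h(q)$ to $M(q)$. For integers $0 \leq u \leq \frac{1}{4}\min(h/m,\sqrt{h})$,
\[
\frac{w_{h+u}(q)}{w_h(q)} \geq \prod_{j=1}^{u} \left( \frac{h-j}{h+j} \cdot \frac{d}{h} \right) \geq 1 - \frac{u(u+1)}{h} - \frac{um}{h} \geq \frac{1}{2}.
\]
So $M(q) \geq \frac{1}{8}\min(h/m,\sqrt{h}) \, w_h(q)$. Substitute both bounds into Inequality~\ref{eq_split}, and use $M(p) \leq L(p)$, $(p/q)^m M(q) \leq L(p)$, and $d \leq h$.
\end{proof}

The rule $g_*$ has $\theta \leq 1$, which suffices if $\chi$ is bounded. For large $\chi$, we need $\theta$ of order $1/\chi$, and the proof of Theorem~\ref{thm_rule} shows that no gradual rule has that. So let the rule violate Inequality~\ref{eq_gradual} at the slimmest majority, and make it flat on both sides. Any distribution of free votes that puts weight on the jump also puts weight on the flat parts, and they compensate for it.

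\begin{theorem} \label{thm_flat}
Suppose $\chi > 400$ and $\epsilon \leq 1$. Let $\ell = \lceil \sqrt{d}/3 \rceil$ and $\theta = 200/\chi$. Then the balanced rule with
\[
g(i) = \theta \binom{\min(i,\,h-\ell-1)}{m} \Big/ \binom{h}{m} \quad \text{for } i < h
\]
is private.
\end{theorem}

\begin{proof}
From the definition of $\chi$, we have $\sqrt{d} > 400$, $m \geq \chi\sqrt{d}$, and $h/m = \sqrt{d}/\chi$. So $\ell \leq 0.336\sqrt{d}$, $m \geq 9\ell$, and $h/m \leq \ell/2$. Let
\[
b = g(h-1) = \theta \prod_{j=0}^{\ell} \frac{d-j}{h-j}.
\]
The rule is nondecreasing. It equals $b$ from $h-\ell-1$ to $h-1$, and it equals $1-b$ from $h$ to $h+\ell$. It meets Inequality~\ref{eq_gradual} for $i < h$. Since $\theta < \frac{1}{2}$, it has $g(j) \leq j/(2h)$ for $j < h$. So, by Inequality~\ref{eq_upper}, it meets Inequality~\ref{eq_gradual} for all $i \neq h$.

By the reduction to corners, it is enough to consider $s$ voters fixed at one, $n$ free voters, and the rest fixed at zero. Let $P_j = \Pr\{\mathrm{Bin}(n,x) = j\}$ and $f(x) = \sum_j P_j \, g(s+j)$. We need $f(a) \leq (a/(1-a))^m f(1-a)$. Since $a < \frac{3}{4}$, it suffices that $f(x)/x^m$ be nonincreasing on $(0,\frac{3}{4}]$, which means
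\[
m f(x) - x f'(x) = \sum_j P_j \left[ m \, g(s+j) - j \, \nabla g(s+j) \right] \geq 0.
\]
Let $t = h-s$. Only the term $j = t$ can be negative, and only if $m < t \leq n$, so assume that. That term is at least $P_t(1-b)(m-t)$. Keeping only the terms with $|j-t| \leq \ell$, it suffices to show that
\begin{equation}
\frac{m}{t}(A + bB) \geq 1, \quad \text{where } A = \sum_{u=0}^{\ell} \frac{P_{t+u}}{P_t} \text{ and } B = \sum_{u=1}^{\ell} \frac{P_{t-u}}{P_t}. \label{eq_goal}
\end{equation}
Let $z = (n-t)x/(1-x)$ and $\gamma = \max(z - 3\ell, 0)/(t+\ell)$. Since $x/(1-x) \leq 3$, for $1 \leq u \leq \ell$,
\begin{equation}
P_{t+u} \geq \gamma P_{t+u-1} \quad \text{and} \quad P_{t-u} \geq \frac{t-\ell}{z+3\ell} P_{t-u+1}. \label{eq_ratios}
\end{equation}

First bound $A$. Let $\gamma_0 = 1 - (m-\ell)/t$. Then $\gamma_0 \leq 1 - (m-\ell)/h = (d+\ell)/h$, so
\[
\gamma_0^{\ell+1} \leq \frac{2d}{h} e^{-\ell m/(2h)} \leq \frac{2d}{h} e^{-\chi/6} \leq \frac{d}{3\chi h} \leq \frac{\ell}{m}.
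\]
Let $y = t \max(\gamma_0 - \gamma, 0)$. Sum a geometric series with ratio $\min(\gamma,\gamma_0) = 1 - (m-\ell+y)/t$:
\begin{equation}
\frac{m}{t} A \geq \frac{m(1 - \ell/m)}{m-\ell+y} \geq 1 - \frac{2y}{m}. \label{eq_A}
\end{equation}
If $y = 0$, then we are done.

Otherwise, bound $B$. Now $\gamma < \gamma_0 < 1$, so $z \leq 4\ell + t\gamma = t - m - y + 5\ell$. Let $\rho = (h-\ell)/(d+8\ell)$. Then
\[
\frac{t-\ell}{z+3\ell} \geq \frac{t-\ell}{t-m-y+8\ell} \geq \frac{h-\ell}{d-y+8\ell} \geq \rho \left( 1 + \frac{y}{d+8\ell} \right).
\]
(The middle step adds $h-t$ to the numerator and denominator of a fraction that is at least one.) By Expression~\ref{eq_ratios}, $P_{t-u}/P_t \geq \rho^u \, uy/(d+8\ell)$. Keep the largest $\lfloor h/m \rfloor \geq h/(2m)$ values of $u$. Each has $u \geq \ell/2$. Since $\rho \leq h/d$, each also has $\rho^u \geq \rho^{\ell}(1 - m/h)^{h/m - 1} \geq \rho^{\ell}/e$. So
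\[
B \geq \frac{h}{4em} \cdot \frac{\ell y}{d+8\ell} \, \rho^{\ell}.
\]
The factors $(d-j)/(h-j)$ in $b$ decrease with $j$, so
\[
b\rho^{\ell} \geq \theta \frac{d}{h} \left( \frac{d-\ell}{d+8\ell} \right)^{\ell} \geq \theta \frac{d}{h} e^{-9\ell^2/(d-\ell)} \geq \theta \frac{d}{h} e^{-1.02}.
\]
Combine these with $t \leq h$, $d/(d+8\ell) \geq 0.99$, and $\theta\ell/h \geq 200/(3m)$:
\[
\frac{m}{t} bB \geq \frac{0.99 \cdot 200}{12 \, e^{2.02}} \cdot \frac{y}{m} \geq \frac{2y}{m}.
\]
Adding this to Inequality~\ref{eq_A} gives Inequality~\ref{eq_goal}.
\end{proof}

\begin{theorem} \label{thm_optimal}
There is an absolute constant $C$ with the following property. For each odd $K$ and integer $m \in [1,K]$, there is an explicit rule that is private, under pure privacy, for every $\epsilon \leq 1$. For every such $\epsilon$ and every $p \in (0,\frac{1}{2}]$, its error rate is at most $Ce^{m\epsilon}$ times that of any private rule, including rules selected for that $\epsilon$ and $p$.
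\end{theorem}

\begin{proof}
If $m \geq h$, use the majority vote. Otherwise, use $g_*$ if $\chi \leq 400$ and the rule from Theorem~\ref{thm_flat} if $\chi > 400$. In both cases, $\theta\max(1,\chi) \leq 400$. Apply Theorems~\ref{thm_ratio} and~\ref{thm_lower}.
\end{proof}

Since $m\epsilon$ is the privacy level of the output, $Ce^{m\epsilon}$ is a constant whenever that level is bounded. We have not tried to minimize $C$. The case $\chi > 400$ requires more than $300{,}000$ voters, so in practice use $g_*$ and Expression~\ref{eq_rate}.

\subsection{Large Ensembles}
Now allow any $\Delta$, $\delta$, and real $m$. Let
\[
\psi(x) = \min\left\{ 1, \; e^{\epsilon}x + \Delta, \; 1 - e^{-\epsilon}(1 - x - \Delta) \right\}.
\]
Then $x$ and $x'$ are $(\epsilon,\Delta)$-close if and only if $x \leq \psi(x')$ and $x' \leq \psi(x)$. The function $\psi$ is continuous, it is strictly increasing until it reaches one, and $\psi(x) > x$ on $(0,1)$. Define $\Psi$ in the same way from $(m\epsilon,\delta)$, and use superscripts for iteration. The next proof bounds a binary output along a chain of neighbors, as in \citet{doliveira21}. Its rule has a staircase shape, like the optimal additive noise of \citet{geng16}.

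\begin{theorem} \label{thm_limit}
Fix $m$, $\epsilon$, $\Delta$, $\delta$, and $p \in (0,\frac{1}{2})$. Let $N$ be the least positive integer with $\psi^N(p) \geq 1-p$, and let $y_*$ be the least $y \geq 0$ with $\Psi^N(y) \geq 1-y$. Then the minimum of $\err(p)$ over private rules is at least $y_*$ for every $K$, and it converges to $y_*$ as $K \rightarrow \infty$.
\end{theorem}

\begin{proof}
There is a chain of $N$ feasible steps from $p$ to $1-p$. So a balanced private rule has $1 - F(p) = F(1-p) \leq \Psi^N(F(p))$, which gives $F(p) \geq y_*$.

For the limit, select $x_* \in (p, \min(\psi(p), 1-p)]$ with $\psi^{N-1}(x_*) = 1-p$. Define $\phi$ to equal $y_*$ on $[0,p]$, to rise linearly to $\Psi(y_*)$ on $[p,x_*]$, and to stay at that value up to $\min(\psi(p),1-p)$. For $\psi(p) < x \leq 1-p$, recursively let $\phi(x) = \Psi(\phi(\psi^{-1}(x)))$. Keep $\phi$ constant on $[1-p,1]$. Then $\phi$ is continuous and nondecreasing, and $\phi(1-p) = \Psi^N(y_*) \geq 1 - y_*$.

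Also, $\phi(\psi(x)) \leq \Psi(\phi(x))$ for all $x$. If $x \leq p$ or $N = 1$, then the left side is at most $\Psi(y_*)$ and the right side is at least that. Otherwise, equality holds until $\psi(x)$ reaches $1-p$, and after that the left side is constant. So $\phi$ maps $(\epsilon,\Delta)$-close values to $(m\epsilon,\delta)$-close values.

Fix $\eta \in (0,\frac{1}{2})$, and let $g(i) = \eta + (1-2\eta)\phi(i/K)$. Let $\bar{p}$ and $\bar{p}'$ be the averages of the entries of $\pp$ and $\pp'$. The variance of $I/K$ is at most $1/(4K)$, and $\phi$ is uniformly continuous. So $F(\pp) = \eta + (1-2\eta)\phi(\bar{p}) + o(1)$, uniformly in $\pp$. For a feasible pair, $\bar{p}$ and $\bar{p}'$ are $(\epsilon,\Delta)$-close, by convexity. So
\[
F(\pp) - \lambda F(\pp') \leq \delta - (\lambda-1)\eta + o(1),
\]
and the same holds for $1-F$. For large $K$, this makes $g$ private, with $\err(p) \leq y_* + \eta + o(1)$. Let $\eta \rightarrow 0$.
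\end{proof}

For $\delta = 0$, the limit is $\lambda^{-j}/2$ if $N = 2j$, and it is $\lambda^{-j}/(1+\lambda)$ if $N = 2j+1$. For $p$ just below $\frac{1}{2}$, it is $1/(1+\lambda)$, while $L(p)$ is nearly $\frac{1}{2}$. So the factor $e^{-m\epsilon}$ in Theorem~\ref{thm_lower} cannot be improved by more than a factor of two.

\subsection{Sharper Bounds and More Labels -- Future Work}
Theorem~\ref{thm_minimax} is exact for all parameters. For error rate, the results are exact only in the limit. For finite $K$, Theorem~\ref{thm_optimal} leaves a factor $Ce^{m\epsilon}$, and it needs pure privacy, integer $m$, and $\epsilon \leq 1$. The factor applies to the error rate itself, rather than to its excess over $M(p)$. It would be useful to have finite-$K$ bounds that match for $\Delta > 0$, and to know how large an ensemble must be to approach the limit in Theorem~\ref{thm_limit}.

With more than two labels, the basis is indexed by vectors of vote counts. The proof of Theorem~\ref{thm_minimax} moves outward from the slimmest majorities by using the order on counts, and vectors have no such total order. We do not know whether randomized response on the plurality vote is optimal in the worst case.

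\end{document}
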